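\documentclass[11pt,reqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{How many bits per epoch are needed\\ to estimate the memory parameter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian series of length $N=gn$ is cut into $g$ epochs of length $n$, and only $b$ bits are kept from each epoch. We find the minimax rate for the semiparametric estimation of the memory parameter $d$, up to constants, for all $n$ and $b$, provided that $g$ exceeds a power of $\log N$. If $d\ge0$, one bit per epoch gives the rate $N^{-\beta/(2\beta+1)}$ of the complete sample, where $\beta$ is the smoothness at frequency zero. If $d<0$, this rate is attainable if and only if $b\ge |d|(2\beta+1)^{-1}\log_2(g/n^{2\beta})-O(1)$. In contrast, no estimator which ignores the order of the epochs, such as a function of the averaged periodogram, can improve on the rate $n^{-\beta}$. The main tool is an information inequality for arbitrary quantizers of strongly dependent Gaussian data.
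\end{abstract}

\section{Introduction}
Consider a centered stationary Gaussian sequence $\{X_t\}$ whose spectral density has the form
\begin{equation}\label{eq:model}
f(\omega)=|\omega|^{-2d}f_\star(\omega),\qquad |\omega|\le\pi,\quad |d|<1/2,
\end{equation}
where $f_\star(\omega)=f_\star(0)\{1+O(|\omega|^\beta)\}$ and $f_\star$ is otherwise unspecified. The memory is long when $d>0$, short when $d=0$ and negative when $d<0$. When $X_1,\dots,X_N$ are all available, the best rate for estimating $d$ is $N^{-\beta/(2\beta+1)}$; see Giraitis, Robinson and Samarov (1997), and Soulier (2009) for extensions. For $\beta\le2$ it is attained by log-periodogram regression (Geweke and Porter-Hudak, 1983; Robinson, 1995).

Very long records are often processed one piece at a time. The sample is cut into $g$ \emph{epochs} of length $n$, and each epoch is replaced by a summary. Beran and Terrin (1994) combined estimates from the epochs in a parametric model. Reisen, Moulines, Soulier and Franco (2007) treated the model \eqref{eq:model}, using the average of the $g$ periodograms. They proved that for fixed $g$ the rate is preserved and the mean-square error of the regression is reduced. They also showed that when $d\ne0$ the Fourier coefficients of different epochs remain correlated as $n\to\infty$. Their work leads to a general question: how short can the epochs be, and how much must be kept from each, before information on $d$ is lost?

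In this paper we answer this question at the level of rates. With $b$ bits per epoch and $a=\max(-d,0)$, the optimal rate is
\begin{equation}\label{eq:rate}
r_N(d)=N^{-\frac{\beta}{2\beta+1}}\ \vee\ \bigl(16^b\,N\,n^{4a}\bigr)^{-\frac{\beta}{2\beta+1+4a}} .
\end{equation}
For $d\ge0$ the first term dominates, so a single bit per epoch suffices, whether the epochs are long or short. For $d<0$ and $g\gg n^{2\beta}$, no fixed number of bits suffices. In the same range of $g$, no method which pools the epochs symmetrically is rate optimal, even with unlimited precision. The dependence between epochs is then the main source of information, and one bit per epoch, kept in order, gives a better rate than the complete unordered epochs.

Estimation under bit constraints has mostly been studied for independent blocks of data; see Braverman et al.\ (2016), Zhu and Lafferty (2018), Barnes, Han and \"Ozg\"ur (2020) and Cai and Wei (2024). Their lower bounds add up the contributions of the blocks, which is not possible here. Rahmani, Yassaee and Aref (2025) allow dependent blocks, in a model with independent replications. For a single time series, the closest work we know is that of Issartel and Roueff (2026). They prove a sharp contraction bound under local privacy, for spectral densities bounded away from zero. In our problem the loss is caused by a zero of the spectral density. On-line wavelet estimators (Roughan, Veitch and Abry, 2000) carry real numbers from one epoch to the next, so they are not subject to the constraint studied here.

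Section \ref{sec:prop} defines epoch summaries and states the information inequality. Section \ref{sec:est} gives the minimax results. Sections \ref{sec:p1} to \ref{sec:p4} contain the proofs.

\paragraph{Notations.} We write $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $\partial_e$ is the derivative along the vector $e$. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $g$, $b$, $f$ or the summaries.

\section{Some properties of the epoch summaries of a Gaussian process}\label{sec:prop}
Let $N=gn$ and $X^{(\ell)}=(X_{\ell n+1},\dots,X_{\ell n+n})$ for $\ell=0,\dots,g-1$.

\begin{defi}
A \emph{$b$-bit scheme}, for an integer $b\ge1$, is a sequence of messages
\[
B_\ell=\phi_\ell\bigl(X^{(\ell)},B_0,\dots,B_{\ell-1},U\bigr)\in\{0,\dots,2^b-1\},\qquad \ell=0,\dots,g-1,
\]
where the $\phi_\ell$ are measurable and the seed $U$ is independent of $X$. The scheme is \emph{separate} if $\phi_\ell$ does not use the earlier messages, and \emph{deterministic} if it does not use $U$. A \emph{$b$-bit estimator} is a measurable function of $(B_0,\dots,B_{g-1},U)$.
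\end{defi}

A classical heuristic, due to Bennett (1948), treats the error of a fine uniform quantizer as additive white noise of size $2^{-b}$. The following theorem shows that no scheme retains more information than the bound suggested by this heuristic. The quantizers may be coarse, and their cells may be arbitrary measurable sets.

\begin{thm}\label{thm:info}
Let $X$ have the $\mathcal N(0,\Sigma)$ density $\rho_\Sigma$ on $\R^N$, and let $Q$ be positive definite with $\Sigma\succeq Q^{-1}$. For each $\ell$, let $u_\ell,v_\ell$ be nonzero vectors supported in epoch $\ell$. Assume that, for some $C_0$ and $\kappa\in(0,1]$,
\begin{equation}\label{eq:decay}
|e^\top Qe'|\le C_0(1+|\ell-\ell'|)^{-\kappa}\quad\text{for all }e\in\{u_\ell,v_\ell\},\ e'\in\{u_{\ell'},v_{\ell'}\}.
\end{equation}
Let $F(X)$ be a real function of the messages of a deterministic $b$-bit scheme. Then, for every real $g\times g$ matrix $A$,
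\begin{equation}\label{eq:info}
\Bigl|\sum_{j,\ell}A_{j\ell}\int F\,\partial_{u_j}\partial_{v_\ell}\rho_\Sigma\Bigr|
\le C\,4^b\,\|A\|_\HS\,\{\E F(X)^2\}^{1/2},
\end{equation}
where $C$ depends only on $C_0$ and $\kappa$.
\end{thm}
\begin{proof} See Section \ref{sec:p1}. \end{proof}

If $\Sigma$ depends on a parameter and has derivative $\dot\Sigma$, then
\begin{equation}\label{eq:heat}
\dot\rho_\Sigma=\frac12\sum_{s,t}\dot\Sigma_{st}\,\frac{\partial^2\rho_\Sigma}{\partial x_s\partial x_t}.
\end{equation}
Thus, when $\dot\Sigma=\sum A_{j\ell}u_jv_\ell^\top$, the Fisher information of the messages is at most $C16^b\|A\|_\HS^2$. This is the bound one would get by adding independent Gaussian noise of size $2^{-b}$ along each $u_\ell$ and $v_\ell$. The essential point is that the right-hand side of \eqref{eq:decay} is not summable. The information in $X$ itself can therefore exceed $\|A\|_\HS^2$ by a power of $g$.

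\section{Estimation of the memory parameter based on epoch summaries}\label{sec:est}
Fix $\beta>0$, $\mu>1$ and $\delta\in(0,1/2)$. The constants in this section depend only on these three numbers.

\begin{defi}
Let $\F$ be the set of even spectral densities \eqref{eq:model} such that $|d|\le\delta$, $\mu^{-1}\le f_\star(0)\le\mu$, and
\[
|f_\star(\omega)-f_\star(0)|\le\mu f_\star(0)|\omega|^\beta,\qquad|\omega|\le\pi .
\]
\end{defi}

The lower bound holds locally at each value of $d$, and for every way of cutting the sample.

\begin{thm}\label{thm:lower}
There is $c>0$ with the following property. Let $d_0\in[-\delta,\delta)$ and let $N$ be large enough, depending on $d_0,\beta,\mu,\delta$. For all $n,g,b\ge1$ with $gn=N$, there are two elements of $\F$, with memory parameters $d_0$ and $d_1=d_0+2c\,r_N(d_0)$, whose laws $\Prob_0,\Prob_1$ satisfy
\[
\max_{i=0,1}\Prob_i\bigl(|\hat d-d_i|\ge c\,r_N(d_0)\bigr)\ge1/4
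\]
for every $b$-bit scheme and every $b$-bit estimator $\hat d$.
\end{thm}
\begin{proof} See Section \ref{sec:p2}. \end{proof}

One estimator attains this bound at all values of $d$ simultaneously. It regresses the logarithm of an averaged squared coefficient on two scales. When the epochs are short, each coefficient spans many epochs and is assembled from their messages. Put $\gamma=4(2\beta+1)(2\vee\beta^{-1})$.

\begin{thm}\label{thm:upper}
Let $n,b\ge1$, $N\ge3$ and $g\ge(\log N)^\gamma$. There are a $b$-bit scheme and a $b$-bit estimator $\hat d$ such that, for all $x>0$,
\[
\sup_{f\in\F}\Prob_f\bigl(|\hat d-d|>x\,r_N(d)\bigr)\le \frac{C}{x^{2}}+\frac C{\log N}.
\]
If also $n\ge(\log N)^\gamma$, the scheme is separate.
\end{thm}
\begin{proof} See Section \ref{sec:p3}. \end{proof}

Some logarithmic condition on $g$ is needed, because a polynomial accuracy requires $gb\ge c\log N$. When both $n$ and $g$ exceed $(\log N)^\gamma$, the two theorems show that access to the earlier messages does not improve the rate.

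\begin{cor}\label{cor:bits}
Let $N\to\infty$ with $g\ge(\log N)^\gamma$, and let $d\in[-\delta,\delta)$. If $d\ge0$, the complete-sample rate $N^{-\beta/(2\beta+1)}$ is attained at $d$ with $b=1$. If $d<0$, the optimal rate $r_N(d)$ is of this order if and only if
\[
b\ge b_\star-O(1),\qquad b_\star=\frac{|d|}{2\beta+1}\log_2\frac{g}{n^{2\beta}} .
\]
\end{cor}
\begin{proof}
The first claim is immediate from \eqref{eq:rate}. For $d<0$, \eqref{eq:rate} can be written as
$r_N(d)=N^{-\beta/(2\beta+1)}\,16^{\beta\{(b_\star-b)\vee0\}/(2\beta+1+4|d|)}$.
\end{proof}

For $n=b=1$ and $d<0$, the optimal rate is $N^{-\beta/(2\beta+1+4|d|)}$. In particular, no estimator based on the signs of the observations can do better.

We now remove the bit constraint and discard the order instead. Call an estimator \emph{symmetric} if it is a function of $X^{(0)},\dots,X^{(g-1)}$ which is invariant under permutations of the epochs. Every function of the averaged periodogram is symmetric, with or without tapering or bias correction. So is the mean or the median of estimates computed in each epoch.

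\begin{thm}\label{thm:sym}
There is $c>0$ such that, if $\log N\le n^\beta$, every symmetric estimator $\hat d$ satisfies
\[
\sup_{f\in\F,\ d\ge0}\Prob_f\bigl(|\hat d-d|\ge c\,n^{-\beta}\bigr)\ge1/4 .
\]
\end{thm}
\begin{proof} See Section \ref{sec:p4}. \end{proof}

This bound is sharp. By Lemma \ref{lem:window} below, pooling within-epoch coefficients at the scales $L=\lfloor N^{1/(2\beta+1)}\wedge(n/2)\rfloor$ and $2L$ gives a symmetric estimator with rate $N^{-\beta/(2\beta+1)}\vee n^{-\beta}$. Under the condition of the theorem, symmetric pooling can therefore be rate optimal if and only if $g=O(n^{2\beta})$. When $g/n^{2\beta}\to\infty$, formula \eqref{eq:rate} gives $r_N(d)=o(n^{-\beta})$ for every $d$, already with $b=1$.

\section{Proof of Theorem \ref{thm:info}}\label{sec:p1}
We subtract from each derivative in \eqref{eq:info} a numerical differentiation rule which vanishes on all functions of the messages. This leaves the left-hand side unchanged. The resulting operators annihilate polynomials, and this makes distant epochs almost orthogonal, as vanishing moments do for wavelet coefficients.

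The density $\rho_\Sigma$ is a mixture of densities $\mathcal N(m,Q^{-1})$. By Jensen's inequality, it suffices to prove \eqref{eq:info} for one such density $\rho$, uniformly in $m$. In this section functions may be complex, $\|\cdot\|$ is the norm of $L^2(\rho)$, $q=\lceil2/\kappa\rceil$, and constants depend only on $C_0$ and $\kappa$.

Let $e\ne0$ be supported in epoch $\ell$. The \emph{segments} $\{x+se:0\le s<1\}$, with $x^\top e/|e|^2\in\mathbb Z$, partition $\R^N$. An \emph{operator along $e$} is a measurable family of bounded linear operators on $L^2(0,1)$, one for each segment, which acts on functions segment by segment. We require that the operator attached to a segment depend only on the epochs $0,\dots,\ell$ of its base point $x$. Such a $T$ commutes with translations by vectors supported in later epochs. Its norm is the supremum of the norms on the segments. We write $T^*$ for its transpose with respect to Lebesgue measure, and $\partial_e^*=-\partial_e$. We call $T$ a \emph{$(k,p)$-rule} if it maps each polynomial in $s$ of degree less than $p$ to its $k$th derivative. Two lemmas are needed.

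\begin{lem}\label{lem:rule}
For $k\in\{1,2\}$ there is a $(k,4q)$-rule $T$ along $e$, of norm at most $C2^b$, such that $TF=0$ for every function $F$ of the messages.
\end{lem}
\begin{proof}
On a segment, $B_0,\dots,B_{\ell-1}$ are constant and the later messages are functions of $B_\ell$. So $F$ belongs to the space $\mathcal S\subset L^2(0,1)$ of functions of $B_\ell$. Each element of $\mathcal S$ takes at most $2^b$ values.

Let $\mathcal P$ be the space of polynomials of degree less than $4q$ which vanish at $0$. If $P\in\mathcal P$ is real and has unit norm in $L^2(0,1)$, equivalence of norms gives an interval of length $c$ on which $|P'|\ge c$. Within this interval, the set where $P$ is within $c^22^{-b-2}$ of one of $2^b$ given values has measure at most $c/2$. Hence
\begin{equation}\label{eq:angle}
\mathrm{dist}(P,\mathcal S)\ge c\,2^{-b}\|P\|_{L^2(0,1)},\qquad P\in\mathcal P .
\end{equation}
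Project $G\in L^2(0,1)$ orthogonally on the direct sum $\mathcal S+\mathcal P$, and let $RG$ be the component in $\mathcal P$. By \eqref{eq:angle}, $R$ has norm at most $C2^b$. It vanishes on $\mathcal S$, which contains the constants, and it is the identity on $\mathcal P$. Take $TG=(RG)^{(k)}$. This operator is determined by the values of $B_\ell$ on the segment, through a least squares formula. It is therefore measurable and does not depend on later epochs.
\end{proof}

\begin{lem}\label{lem:orth}
Let $e_\ell\neq0$ be supported in epoch $\ell$, with $|e_\ell^\top Qe_{\ell'}|\le4C_0(1+|\ell-\ell'|)^{-\kappa}$. Let $k\in\{1,2\}$, let $T_\ell$ be a $(k,2q)$-rule along $e_\ell$ of norm at most $\Lambda$, where $\Lambda\ge1$, and put $\D_\ell=\partial_{e_\ell}^k-T_\ell$. Let $M_\ell$ be functions such that, for all $\ell\le\ell'$, the map $(z,z')\mapsto M_\ell(\cdot+ze_\ell+z'e_{\ell'})$ extends to an entire function with values in $L^2_{\rm loc}(\R^N)$, and
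\begin{equation}\label{eq:H}
\|M_\ell(\cdot+ze_\ell+z'e_{\ell'})\|\le m_\ell\quad\text{for }|z|\le3,\ |z'|\le2+(\ell'-\ell)^{\kappa/2}.
\end{equation}
Then the functions $S_\ell=\rho^{-1}\D_\ell^*(\rho M_\ell)$ satisfy $\|\sum_\ell S_\ell\|^2\le C\Lambda^2\sum_\ell m_\ell^2$.
\end{lem}
\begin{proof}
Put $Y_\ell(x)=e_\ell^\top Q(x-m)$. Fix $\ell\le\ell'$, and let $w=\exp(|Y_\ell|+|Y_{\ell'}|)$ and $R=(\ell'-\ell)^{\kappa/2}$. We have $w^2\rho\le C\sum\rho(\cdot\pm2e_\ell\pm2e_{\ell'})$, the sum being over the four choices of signs. A translation, \eqref{eq:H} and Cauchy's inequality in $z$ then give
\begin{equation}\label{eq:wM}
\|w\,\partial_{e_\ell}^iM_\ell(\cdot+z'e_{\ell'})\|\le Cm_\ell,\qquad i=0,1,2,\quad|z'|\le R .
\end{equation}
On a segment of direction $e_\ell$, the variables $Y_\ell$ and $Y_{\ell'}$ vary by at most $C$, and $\max\rho/\min\rho\le C\rme^{|Y_\ell|}$. So any operator $T$ along $e_\ell$ of norm $\lambda$ satisfies
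\begin{equation}\label{eq:wT}
\|\rme^{|Y_{\ell'}|}\rho^{-1}T^*(\rho G)\|\le C\lambda\|wG\| .
\end{equation}
With $\ell'=\ell$, these two bounds give $\|S_\ell\|\le C\Lambda m_\ell$.

Now let $\ell<\ell'$. If $h$ is supported in epochs later than $\ell$, then on each segment of direction $e_\ell$ the ratio $\rho(\cdot+h)/\rho$ is a constant multiple of $\rme^{-\zeta s}$, where $\zeta=e_\ell^\top Qh$. Since $\D_\ell^*$ commutes with translation by $h$, we have on each segment
\begin{equation}\label{eq:shift}
S_\ell(\cdot+h)=\rho^{-1}\rme^{\zeta s}\,\D_\ell^*\bigl\{\rme^{-\zeta s}\rho\,M_\ell(\cdot+h)\bigr\}.
\end{equation}
Take $h=z'e_{\ell'}$. The right-hand side is entire in $z'$, and $|\zeta|\le C$ for $|z'|\le R$. By \eqref{eq:wM} and \eqref{eq:wT}, $\|\rme^{|Y_{\ell'}|}S_\ell(\cdot+z'e_{\ell'})\|\le C\Lambda m_\ell$ on this disc. Therefore $S_\ell$ has weak derivatives of all orders along $e_{\ell'}$, with finite weighted norms. As $\kappa q\ge2$, Cauchy's inequality yields
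\begin{equation}\label{eq:cauchy}
\|\rme^{|Y_{\ell'}|}\partial_{e_{\ell'}}^{2q}S_\ell\|\le C\Lambda m_\ell R^{-2q}\le C\Lambda m_\ell(\ell'-\ell)^{-2}.
\end{equation}
The operator $\D_{\ell'}$ annihilates polynomials of degree less than $2q$. Subtracting a Taylor polynomial on each segment gives $\|\D_{\ell'}G\|\le C\Lambda\|\rme^{|Y_{\ell'}|}\partial_{e_{\ell'}}^{2q}G\|$. Integration by parts, which the weighted bounds justify, and \eqref{eq:cauchy} now give
\[
\Bigl|\int S_{\ell'}\bar S_\ell\,\rho\Bigr|=\Bigl|\int M_{\ell'}\,(\D_{\ell'}\bar S_\ell)\,\rho\Bigr|\le C\Lambda^2m_\ell m_{\ell'}(\ell'-\ell)^{-2}.
\]
Summing over $\ell$ and $\ell'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
\emph{Diagonal terms.} We have $4\partial_u\partial_v=\partial_{u+v}^2-\partial_{u-v}^2$. Take $e_\ell=u_\ell+v_\ell$ for all $\ell$, or $e_\ell=u_\ell-v_\ell$ for all $\ell$, omitting the zero vectors. Use the rules of Lemma \ref{lem:rule} with $k=2$, and the constants $M_\ell=A_{\ell\ell}$. Since $T_\ell F=0$, we get $\int FS_\ell\,\rho=A_{\ell\ell}\int F\partial^2_{e_\ell}\rho$. By Lemma \ref{lem:orth}, the diagonal contributes at most $C2^b\|A\|_\HS\|F\|$.

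\emph{Off-diagonal terms.} By symmetry, it suffices to treat $j<\ell$. Let $T_j$ and $T'_\ell$ be the rules of Lemma \ref{lem:rule} along $u_j$ and $v_\ell$, with $k=1$. Define
\[
V_j=\rho^{-1}(\partial_{u_j}-T_j)^*\rho,\qquad M_\ell=\sum_{j<\ell}A_{j\ell}V_j,\qquad S_\ell=\rho^{-1}(\partial_{v_\ell}-T'_\ell)^*(\rho M_\ell).
\]
We have $T'_\ell F=T_jF=0$, and $T_j^*$ commutes with $\partial_{v_\ell}$. Hence
\[
\int FS_\ell\,\rho=-\int F\,\partial_{v_\ell}(\rho M_\ell)=\sum_{j<\ell}A_{j\ell}\int F\,(\partial_{u_j}+T_j^*)\partial_{v_\ell}\rho=\sum_{j<\ell}A_{j\ell}\int F\,\partial_{u_j}\partial_{v_\ell}\rho .
\]
The theorem follows from Lemma \ref{lem:orth}, with $e_\ell=v_\ell$ and $\Lambda=C2^b$, once we check \eqref{eq:H} with $m_\ell^2=C4^b\sum_jA_{j\ell}^2$.

Let $h=zv_\ell+z'v_{\ell'}$ and $\zeta_j=u_j^\top Qh$. As in \eqref{eq:shift}, for $j<\ell$,
\[
V_j(\cdot+h)=\rho^{-1}(\partial_{u_j}-T_j^h)^*\rho,\qquad T_j^hG=\rme^{-\zeta_js}T_j(\rme^{\zeta_js}G)-\zeta_jG ,
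\]
and this expression is entire in $(z,z')$. In the range of \eqref{eq:H}, assumption \eqref{eq:decay} gives $|\zeta_j|\le C(\ell-j)^{-\kappa/2}$. If $P$ is a polynomial of degree less than $2q$, then
\[
(\partial_{u_j}-T^h_j)P=\rme^{-\zeta_js}(\partial_{u_j}-T_j)(\rme^{\zeta_js}P).
\]
Since $T_j$ is a $(1,4q)$-rule, the first $2q$ terms of the Taylor series of $\rme^{\zeta_js}$ contribute nothing. The last display therefore has $L^2(0,1)$ norm at most $C2^b|\zeta_j|^{2q}\|P\|_{L^2(0,1)}$.

Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ on the polynomials of degree less than $2q$. Then $\tilde T_j=T_j^h+(\partial_{u_j}-T_j^h)\Pi$, defined segment by segment, is a $(1,2q)$-rule of norm at most $C2^b$. Moreover $\tilde T_j-T_j^h$ has norm at most $C2^b(\ell-j)^{-2}$. Apply Lemma \ref{lem:orth} to the rules $\tilde T_j$ and the constants $A_{j\ell}$, $j<\ell$, and apply \eqref{eq:wT} to the differences. This gives
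\[
\|M_\ell(\cdot+h)\|\le C2^b\Bigl(\sum_{j<\ell}A_{j\ell}^2\Bigr)^{1/2}+C2^b\sum_{j<\ell}\frac{|A_{j\ell}|}{(\ell-j)^2}\le C2^b\Bigl(\sum_{j}A_{j\ell}^2\Bigr)^{1/2},
\]
as required.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p2}
Write $r_N(d)=L_\star(d)^{-\beta}$, where
\begin{equation}\label{eq:L}
L_0=N^{1/(2\beta+1)},\qquad L_\star(d)=L_0\wedge\bigl(16^bL_0^{2\beta+1}n^{4a}\bigr)^{1/(2\beta+1+4a)} .
\end{equation}
Note that $L_\star(d)\ge N^{1/(2\beta+3)}$ for $|d|\le\delta$. Put $L=L_\star(d_0)$ and $\tau=2cL^{-\beta}$. We use a family of the type introduced by Giraitis, Robinson and Samarov (1997):
\[
f_\theta(\omega)=|\omega|^{-2d_0}(1\wedge L|\omega|)^{-2\theta},\qquad0\le\theta\le\tau .
\]
Its memory parameter is $d_0+\theta$, with $f_\star(0)=L^{-2\theta}$ and $f_\star(\omega)/f_\star(0)=(1\vee L|\omega|)^{2\theta}$. Since $\theta\log(\pi L)\le Cc$, this ratio differs from $1$ by at most $C\theta(L|\omega|)^\beta$. So $f_\theta\in\F$ if $c$ is small and $N$ is large. We may also assume $\tau\le\delta\wedge(1/8)$. Observe that $f_\theta\ge f_0$ and $\dot f_\theta=\varphi f_\theta$, where $\varphi(\omega)=-2\log(1\wedge L|\omega|)$.

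We shall prove that
\begin{equation}\label{eq:goal}
\Bigl|\frac{\rmd}{\rmd\theta}\E_\theta F\Bigr|\le CL^\beta
\end{equation}
for every function $F$ of the messages of a deterministic scheme with $|F|\le1$. This suffices. Indeed, take $F=\one\{\hat d\ge d_0+\tau/2\}$ and condition on $U$. For small $c$ we get $\E_\tau F-\E_0F\le1/2$, so the two error probabilities add up to at least $1/2$.

Let $\Gamma(f)$ be the $N\times N$ matrix with entries $\int_{-\pi}^\pi\rme^{\rmi(s-t)\omega}f(\omega)\rmd\omega$, and let $\Sigma_\theta=\Gamma(f_\theta)$.

\emph{Case $L=L_0$.} The left-hand side of \eqref{eq:goal} is at most $I^{1/2}$, where $I=\frac12\mathrm{tr}\{(\Sigma_\theta^{-1}\dot\Sigma_\theta)^2\}$ is the Fisher information of the complete sample. Let $P_1,\dots,P_N$ be an orthonormal basis in $L^2(f_\theta)$ of the span of $\rme^{\rmi t\omega}$, $1\le t\le N$. By Bessel's inequality,
\[
2I=\sum_{i,j}\Bigl|\int\varphi P_i\bar P_jf_\theta\Bigr|^2\le\int\varphi^2f_\theta\sum_i|P_i|^2 .
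\]
The sum $\sum_i|P_i(\omega)|^2$ is the maximum of $|P(\omega)|^2$ over unit vectors $P$ of this span. Each such $P$ is reproduced by convolution with the Dirichlet kernel. The Cauchy--Schwarz inequality and $f_\theta\ge f_0$ thus give, for $|\omega|\le1$,
\[
\sum_i|P_i(\omega)|^2\le C\int_{\R}\frac{N^2|\lambda|^{2d_0}}{(1+N|\omega-\lambda|)^2}\rmd\lambda\le CN(|\omega|+1/N)^{2d_0}.
\]
Substituting $x=L\omega$ and using $L\le N$, we obtain
\[
I\le\frac{CN}L\int_0^1x^{-2\theta-2(d_0\vee0)}\log^2x\rmd x\le \frac{CN}L=CL^{2\beta}.
\]

\emph{Case $L<L_0$.} By \eqref{eq:L}, $d_0=-a<0$ and $K=L/n>1$. Let $Q=(2\pi)^{-2}\Gamma(1/f_0)$. Parseval's identity and the Cauchy--Schwarz inequality give $(u^\top v)^2\le(u^\top\Sigma_0u)(v^\top Qv)$. Taking $v=Q^{-1}u$ shows that $\Sigma_\theta\succeq\Sigma_0\succeq Q^{-1}$.

For $i\ge0$, let $e_{\ell,i}$ have entry $n^{-1/2-a}(t/n)^i$ at position $\ell n+t$, $1\le t\le n$, and zeros elsewhere. By summation by parts, its Fourier transform is bounded by $Cn^{-1/2-a}(n\wedge|\omega|^{-1})$, uniformly in $i$. Hence $e_{\ell,i}^\top Qe_{\ell,i}\le C$. Also $|Q_{st}|\le C|s-t|^{2a-1}$ for $s\ne t$, because the integrals $\int_0^yx^{-2a}\cos x\rmd x$ are bounded. Use the first bound and Cauchy--Schwarz when $|\ell-\ell'|\le1$, and the second bound otherwise. This shows that all these vectors satisfy \eqref{eq:decay}, with $\kappa=1-2\delta$ and a common $C_0$.

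Expanding $\rme^{\rmi t\omega}$ in powers of $t/n$ within each epoch gives
\begin{gather*}
\dot\Sigma_\theta=\sum_{i,i'\ge0}\frac1{i!\,i'!}\sum_{j,\ell}A^{ii'}_{j\ell}\,e_{j,i}e_{\ell,i'}^\top,\\
A^{ii'}_{j\ell}=\int_{|x|\le1/K}\rme^{\rmi(j-\ell)x}(\rmi x)^i(-\rmi x)^{i'}\,n^{2a}\dot f_\theta(x/n)\rmd x .
\end{gather*}
These coefficients are real, since $\dot f_\theta$ is even. By Parseval's identity,
\[
\|A^{ii'}\|_\HS^2\le Cg\int_0^{1/K}x^{4a}(Kx)^{-4\theta}\log^2(Kx)\rmd x\le CgK^{-1-4a}.
\]
Use \eqref{eq:heat}, apply Theorem \ref{thm:info} to each pair $(i,i')$, and sum. The square of the left-hand side of \eqref{eq:goal} is at most
\[
C16^bgK^{-1-4a}=C16^bNn^{4a}L^{-1-4a}=CL^{2\beta}.
\]
This proves \eqref{eq:goal} and the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:p3}
We start with two lemmas. The first is a version of standard facts on wavelet variances (Abry and Veitch, 1998; Moulines, Roueff and Taqqu, 2007). Fix a nonzero real $C^\infty$ function $\psi$ with support in $(0,1)$ and $\psi(1-x)=-\psi(x)$. The \emph{coefficient} of the window $\{t_0+1,\dots,t_0+L\}$ is
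\[
W=L^{-1/2}\sum_{t=1}^L\psi(t/L)X_{t_0+t}.
\]
Let $\hat\psi$ be the Fourier transform of $\psi$. Put $\rme^\alpha=f_\star(0)\int_\R|\hat\psi(x)|^2|x|^{-2d}\rmd x$ and $v(L)=\rme^\alpha L^{2d}$. Note that $|\alpha|\le C$.

\begin{lem}\label{lem:window}
Let $f\in\F$, and let $V$ be the mean of the squared coefficients of $m$ disjoint windows of length $L$. Then, for $p\ge2$,
\[
\bigl(\E|V/v(L)-1|^p\bigr)^{1/p}\le C(L^{-\beta}+p\,m^{-1/2}).
\]
\end{lem}
\begin{proof}
Let $H(\omega)=L^{-1}\sum_t\psi(t/L)\rme^{-\rmi t\omega}$. Poisson's formula and $H(0)=\hat\psi(0)=0$ give $|H(\omega)-\hat\psi(L\omega)|\le C_kL^{-k}|\omega|$ on $[-\pi,\pi]$, for every $k$. Since $\hat\psi$ decreases rapidly, it follows that
\[
\E W^2=L\int|H|^2f=v(L)\{1+O(L^{-\beta})\},\qquad|H(\omega)|^2f(\omega)\le\frac{CL^{2d}}{1+L^2\omega^2}.
\]
For disjoint windows starting at the points $t_j$, the second bound gives
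\[
\Var\Bigl(\sum_jc_jW_j\Bigr)\le CL^{2d}\sum_{j,j'}c_jc_{j'}\rme^{-|t_j-t_{j'}|/L}\le CL^{2d}\sum_jc_j^2 .
\]
So the covariance matrix of the coefficients has operator norm at most $Cv(L)$, and $\Var(V)\le Cv(L)^2/m$. Finally, the $L^p$ norm of a centered Gaussian quadratic form is at most $p-1$ times its $L^2$ norm (Janson, 1997, Chapter 5).
\end{proof}

The second lemma combines dithering (Gray and Stockham, 1993) with a change of variable which avoids truncation.

\begin{lem}\label{lem:dither}
Given a shared uniform variable, a number $z\in\R$ can be encoded in $b$ bits so that, for $k=1,2$, the receiver has an unbiased estimate of $z^k$ whose error is at most $C2^{-b}(1+|z|^{k+1})$.
\end{lem}
\begin{proof}
Let $J=2^b-1$, $\chi(y)=\tan\{\pi(y-1/2)\}$ and $y_i=(i+U')/J$ for $0\le i<J$, where $U'$ is uniform on $(0,1)$. Send the number of indices $i$ with $\chi(y_i)<z$. The receiver can then compute $J^{-1}\sum_i\Phi(y_i)$, where
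\[
\Phi(y)=(\chi^k)'(y)\bigl[\one\{\chi(y)<z\}-\one\{\chi(y)<0\}\bigr].
\]
This Riemann sum has mean $\int_0^1\Phi=z^k$, and its error is at most $J^{-1}$ times the total variation of $\Phi$. The function $\Phi$ is monotone on the interval which supports it, and $|\Phi|\le k\pi|z|^{k-1}(1+z^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $N$ is large. The messages of the first $\lfloor g/2\rfloor$ epochs are reserved for a pilot estimate. The other epochs are split into two consecutive groups, each of size at least $g/5$. The first group will give an estimate $\hat v(L)$ of $v(L)$, and the second will give $\hat v(2L)$ in the same way. Set
\begin{equation}\label{eq:est}
\hat d=\tfrac12\log_2\{\hat v(2L)/\hat v(L)\},
\end{equation}
with $\hat d=0$ unless both estimates are positive. We shall construct an event $\mathcal E$, with $\Prob(\mathcal E^c)\le C/\log N$, such that
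\begin{equation}\label{eq:mse}
\E\bigl[\{\hat v(L)/v(L)-1\}^2\one_{\mathcal E}\bigr]\le Cr_N(d)^2,
\end{equation}
and likewise for $2L$. Since $v(2L)/v(L)=4^d$ and $r_N(d)^2\le C/\log N$, Chebyshev's inequality then gives the theorem. Each use of Lemma \ref{lem:dither} has its own independent uniform variable. In Steps 1 to 3, assume that $n\ge(\log N)^\gamma$.

\emph{Step 1: a common pilot.} Each epoch applies \eqref{eq:est} to its own unquantized coefficients at the scales $L'=\lfloor n^{1/(2\beta+1)}\rfloor$ and $2L'$. It then estimates $\alpha$ from $\alpha=\log v(L')-2d\log L'$. Use Lemma \ref{lem:window} with $p=2\log N$, Markov's inequality and a union bound. With probability at least $1-2/N$, all $g$ estimates of $(\alpha,d)$ have error at most $Cn^{-\beta/(2\beta+1)}\log^2N$.

Each epoch rounds its estimate to a square grid of mesh $\eta=n^{-\beta/(2\beta+1)}\log^3N$, with a uniform random offset taken from the seed. This is the randomized rounding used, for example, by Impagliazzo et al.\ (2022). Let $\mathcal E$ be the event that the error bounds hold and all epochs obtain the same point $(\bar\alpha,\bar d)$. Then $\Prob(\mathcal E^c)\le C/\log N$.

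On $\mathcal E$ this point belongs to a known list of at most $Cn$ grid points. Each of the first $C\log N$ epochs sends one binary digit of its index. So on $\mathcal E$ the pilot is known to every epoch and to the receiver, although no epoch has read a message. By the choice of $\gamma$, on $\mathcal E$,
\begin{equation}\label{eq:pilot}
|\bar\alpha-\alpha|+|\bar d-d|\log N\le C\eta\log N\le C\{1\wedge(L_0/n)^{1/2}\}.
\end{equation}
Here we used $(L_0/n)^{1/2}=n^{-\beta/(2\beta+1)}g^{1/(4\beta+2)}$. Below, conditional moments are taken given $X$ and the randomness of the pilot.

\emph{Step 2: long epochs, $L_0\le n/2$.} Here $L_\star(d)=L_0$. Put $L=\lfloor L_0\rfloor$, $\sigma=(L/n)^{1/2}$ and $\bar v=\rme^{\bar\alpha}L^{2\bar d}$. Epoch $\ell$ computes the mean $V_\ell$ of $\lfloor n/L\rfloor$ squared coefficients of disjoint windows. It encodes $z_\ell=(V_\ell/\bar v-1)/\sigma$ by Lemma \ref{lem:dither}. Let $\hat z_\ell$ be the estimate of $z_\ell$, and let $\hat v(L)$ be the mean of $\bar v(1+\sigma\hat z_\ell)$ over the group.

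On $\mathcal E$, the conditional mean of $\hat v(L)$ is the mean of the $V_\ell$. By Lemma \ref{lem:window}, its relative mean-square error is at most $C(L^{-2\beta}+L/N)$. The conditional variance is at most $Cv(L)^2\sigma^2g^{-2}\sum_\ell(1+z_\ell^4)$. By \eqref{eq:pilot}, $|z_\ell|\le C+C|V_\ell/v(L)-1|/\sigma$ on $\mathcal E$. This bound has a bounded fourth moment, by Lemma \ref{lem:window} and $L^{-\beta}\le C\sigma$. Since $\sigma^2/g=L/N\le L_0^{-2\beta}$, we obtain \eqref{eq:mse}.

\emph{Step 3: short epochs, $L_0>n/2$.} Here $L_\star>n/2$. Let $K$ be the smallest element of $\{1,2,4,\dots\}$ with $nK\ge L_\star(\bar d)$, and let $L=nK$. By \eqref{eq:L}, $\log L_\star$ is Lipschitz in $d$ with constant $C\log N$, uniformly in $b$. So on $\mathcal E$ the ratios $L/L_\star(d)$ and $n^{\bar d}/n^d$ lie between two positive constants. In particular $K$ belongs to a deterministic set of bounded size. It suffices to prove \eqref{eq:mse} on the part of $\mathcal E$ where $K$ takes one given value.

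Cut the group into $m\ge cN/L$ windows of $K$ epochs each. The coefficient of a window is $W=K^{-1/2}\sum_\ell Z_\ell$, where
\[
Z_\ell=n^{-1/2}\sum_{t\text{ in epoch }\ell}\psi\{(t-t_0)/L\}X_t .
\]
The weights have bounded variation, so
\[
\Var(Z_\ell)\le Cn^{-1}\int_{-\pi}^\pi(n\wedge|\omega|^{-1})^2|\omega|^{-2d}\rmd\omega\le Cn^{2d}.
\]
Epoch $\ell$ encodes $n^{-\bar d}Z_\ell$. After rescaling, the receiver has estimates $Z_\ell+\epsilon_\ell$ and $Z_\ell^2+\epsilon'_\ell$. The pairs $(\epsilon_\ell,\epsilon_\ell')$ are conditionally independent and centered, and on $\mathcal E$,
\[
|\epsilon_\ell|\le C2^{-b}n^d(1+|n^{-d}Z_\ell|^2),\qquad|\epsilon'_\ell|\le C2^{-b}n^{2d}(1+|n^{-d}Z_\ell|^3).
\]
Estimate $W^2$ by
\[
\frac1K\sum_{\ell\ne\ell'}(Z_\ell+\epsilon_\ell)(Z_{\ell'}+\epsilon_{\ell'})+\frac1K\sum_\ell(Z_\ell^2+\epsilon'_\ell),
\]
and let $\hat v(L)$ be the mean of these estimates over the windows. The error in one window is
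\[
\frac{2W}{K^{1/2}}\sum_\ell\epsilon_\ell+\frac1K\sum_{\ell\ne\ell'}\epsilon_\ell\epsilon_{\ell'}+\frac1K\sum_\ell(\epsilon_\ell'-2Z_\ell\epsilon_\ell).
\]
Take the conditional variance of each term, and then use the Gaussian moments of $W$ and $Z_\ell$. The second moment of the error on $\mathcal E$ is at most
\[
Cn^{4d}\bigl(4^{-b}K^{2d}+16^{-b}+4^{-b}K^{-1}\bigr)\le Cv(L)^2(1+16^{-b}K^{4a}),
\]
where we used $K^{-1}\le K^{2d}$. The errors of different windows are conditionally independent and centered. With Lemma \ref{lem:window} and \eqref{eq:L}, this bounds the left-hand side of \eqref{eq:mse} by
\begin{equation}\label{eq:final}
CL^{-2\beta}+\frac{CL}N\bigl\{1+16^{-b}(L/n)^{4a}\bigr\}\le CL_\star(d)^{-2\beta}.
\end{equation}

\emph{Step 4: the case $n<(\log N)^\gamma$.} Now $L_0>n/2$, and Step 3 uses the pilot only through $|\bar d-d|\le C/\log N$. To obtain such a pilot, run Step 3 and \eqref{eq:est} on two halves of the reserved epochs, with $K=\lfloor N^{1/4}\rfloor$ and with $n^{\delta}$ in place of $n^{\bar d}$. This multiplies the bound on the quantization error by at most $n^4$. The relative mean-square error is thus at most $C(K^{-2\beta}+n^5K^3/N)\le CN^{-c}$. The later epochs compute the resulting estimate $\bar d$ from the earlier messages. Apply Step 3 with $\mathcal E=\{|\bar d-d|\le1/\log N\}$.
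\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{sec:p4}
We construct a long-memory process each of whose epochs is exactly a white noise. We then show that its dependence cannot be detected once the order is lost. For related bounds on randomly permuted \emph{independent} variables, see Han and Niles-Weed (2024).

\emph{The alternative.} Let $\epsilon=2cn^{-\beta}$, $k=\lceil\beta/2\rceil$ and $\varphi(\omega)=(1\wedge n|\omega|)^{-2\epsilon}-1$. Let $P$ be the sum of the terms of order $|t|<n$ in the Fourier series of $\varphi$. Since $\varphi\ge0$ and $\int\varphi\le C\epsilon/n$, the coefficients of $P$ are $O(\epsilon/n)$, and $|P|\le C\epsilon$. Define
\[
f(\omega)=1+\varphi(\omega)-c_k\sin^{2k}(n\omega)P(\omega),
\]
where $c_k\sin^{2k}$ has mean one over a period. For small $c$, this function is positive and has the form \eqref{eq:model}, with $d=\epsilon$ and $f_\star(0)=n^{-2\epsilon}$. Moreover
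\[
\Bigl|\frac{f_\star(\omega)}{f_\star(0)}-1\Bigr|\le(1\vee n|\omega|)^{2\epsilon}-1+C\epsilon\sin^{2k}(n\omega)\le C\epsilon(n|\omega|)^\beta .
\]
So $f\in\F$ for small $c$. We compare $f$ with the constant density $1$, for which $d=0$.

The frequencies of $\sin^{2k}(n\omega)$ are multiples of $2n$. Hence the Fourier coefficients of $f-1$ vanish for $|t|<n$. They are $O(\epsilon/|t|)$ for $n\le|t|\le N$. For the last term of $f$, this holds because its degree is less than $(2k+1)n$. For $\varphi$, it follows from $g^{2\epsilon}\le C$ and the identity
\[
\int_0^{1/n}\varphi(\omega)\cos(t\omega)\rmd\omega=\frac{2\epsilon}t\Bigl(\frac tn\Bigr)^{2\epsilon}\int_0^{t/n}x^{-1-2\epsilon}\sin x\rmd x,\qquad t>0 .
\]
After division of $X$ by $\sqrt{2\pi}$, the two laws are $\mathcal N(0,I)$ and $\mathcal N(0,I+A)$. The $n\times n$ blocks of $A$ satisfy $A_{\ell\ell}=0$ and $a_{j\ell}:=\|A_{j\ell}\|_\HS\le C\epsilon/|j-\ell|$. Consequently
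\[
\vartheta:=\max_j\sum_\ell a_{j\ell}\le C\epsilon(1+\log g)\le Cc ,
\]
and we may assume $\vartheta\le1/2$.

\emph{The likelihood ratio.} Let $\|\cdot\|$ now be the $L^2$ norm under $\mathcal N(0,I)$, and let colons denote Wick products (Janson, 1997, Chapter 3). The likelihood ratio is
\[
\mathcal L=\sum_{(m_{j\ell})}\ :\prod_{j<\ell}\frac{(x_j^\top A_{j\ell}x_\ell)^{m_{j\ell}}}{m_{j\ell}!}:\ ,
\]
where $x_\ell\in\R^n$ is epoch $\ell$ and the sum is over loopless multigraphs on the epochs. Indeed, the series converges absolutely in $L^2$ by the bounds below, and both sides have inner product $\exp(h^\top Ah/2)$ with $\exp(h^\top x-|h|^2/2)$ for every $h$.

Symmetrizing a tensor does not increase its norm. So the term of a multigraph with degrees $\nu_\ell$ has norm at most
\[
\prod_\ell(\nu_\ell!)^{1/2}\prod_{j<\ell}\frac{a_{j\ell}^{m_{j\ell}}}{m_{j\ell}!}.
\]
Let $\mathcal L_S$ be the sum of the terms whose set of non-isolated vertices is $S$. It depends only on the epochs in $S$, and it has mean zero in each of them. Functions with this property for different sets are orthogonal. Hence, if $|S|=p$, the average of $\mathcal L_S$ over all permutations of the epochs has norm at most $\binom gp^{-1/2}\|\mathcal L_S\|$. Since $\binom gp\ge(g/p)^p$, the permutation average $\bar{\mathcal L}$ of $\mathcal L$ satisfies
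\begin{equation}\label{eq:sym}
\|\bar{\mathcal L}-1\|\le\sum_{p=2}^g(p/g)^{p/2}\sum_{|S|=p}\|\mathcal L_S\| .
\end{equation}

\emph{Summation over graphs.} Let $\xi_\ell\ge0$ be independent, with $\xi_\ell^2/2$ standard exponential. Then $\E\xi_\ell^\nu=2^{\nu/2}\Gamma(1+\nu/2)\ge(\nu!)^{1/2}$, where $\Gamma$ is here Euler's function. Put $w_{j\ell}=a_{j\ell}\xi_j\xi_\ell$. Summing over the multiplicities gives
\[
\|\mathcal L_S\|\le\E\sum_{G}\prod_{\{j,\ell\}\in G}(\rme^{w_{j\ell}}-1),
\]
where $G$ runs over the simple graphs on $S$ without isolated vertices. Each such $G$ contains a spanning forest $G_0$ of stars with at least one edge each: take a minimal set of edges covering $S$. The graphs containing a given $G_0$ contribute at most
\[
\prod_{\{j,\ell\}\in G_0}w_{j\ell}\ \exp\Bigl(\sum_{\{j,\ell\}\subset S}w_{j\ell}\Bigr)\le\prod_{\{j,\ell\}\in G_0}w_{j\ell}\ \prod_{\ell\in S}\rme^{\xi_\ell^2/4}.
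\]
The expectation factorizes over the stars, and $\E[\xi_\ell^\nu\rme^{\xi_\ell^2/4}]\le C^\nu\nu!$ for $\nu\ge1$. The sum of $\prod a_{j\ell}$ over all stars with $\nu$ leaves is at most $g\vartheta^\nu/\nu!$. These stars therefore have total weight at most $g(C\vartheta)^\nu$.

A forest of $i$ stars on $p$ vertices has $p-i$ leaves, with $i\le p/2$. There are at most $2^p$ ordered lists of star sizes. Thus
\[
\sum_{|S|=p}\|\mathcal L_S\|\le C^p\sum_{i\le p/2}\frac{g^i}{i!}\vartheta^{p-i}\le C^p\Bigl(\frac{\vartheta g}p\Bigr)^{p/2}\sum_{i\ge0}\frac{p^i}{i!}\le\Bigl(\frac{C\vartheta g}p\Bigr)^{p/2}.
\]
By \eqref{eq:sym}, $\|\bar{\mathcal L}-1\|\le\sum_{p\ge2}(C\vartheta)^{p/2}\le1/2$ for small $c$.

Finally, let $F=\one\{\hat d\ge\epsilon/2\}$. Both $F$ and the white noise law are invariant under permutations of the epochs. So the two expectations of $F$ differ by at most $\|\bar{\mathcal L}-1\|\le1/2$. The two error probabilities therefore add up to at least $1/2$. \qed

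\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. \emph{IEEE Trans. Inform. Theory} 44.
\item Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\item Bennett, W. R. (1948). Spectra of quantized signals. \emph{Bell System Tech. J.} 27.
\item Beran, J. and Terrin, N. (1994). Estimation of the long-memory parameter, based on a multivariate central limit theorem. \emph{J. Time Ser. Anal.} 15.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proc. 48th STOC}.
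\item Cai, T. T. and Wei, H. (2024). Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. \emph{J. Mach. Learn. Res.} 25.
\item Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4.
\item Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18.
\item Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \emph{Proc. 54th STOC}.
\item Issartel, Y. and Roueff, F. (2026). On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.
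\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Moulines, E., Roueff, F. and Taqqu, M. S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Ser. Anal.} 28.
\item Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
\item Reisen, V. A., Moulines, E., Soulier, P. and Franco, G. (2007). Log-average periodogram estimator of the memory parameter. arXiv:0712.0814.
\item Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23.
\item Roughan, M., Veitch, D. and Abry, P. (2000). Real-time estimation of the parameters of long-range dependence. \emph{IEEE/ACM Trans. Networking} 8.
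\item Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\item Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.
\end{list}}

\end{document}
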